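# The Minimax Tracking Regret of Distributed Energy Management on Every Line-Limited Microgrid Network, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online energy management lets networked microgrids exchange one round of messages per time slot instead of iterating to convergence. This paper determines the cost of that restriction for each individual network. The model has $M$ microgrids, convex Lipschitz costs revealed after each decision, and an arbitrary connected communication graph. Power follows the lossless transport model, with arbitrary limits on lines and injections and no binding voltage limits. Let $\Phi(r)$ be the largest power that can be redispatched between two groups of microgrids at least $r$ hops apart while all others stay fixed. Over $T$ slots, against schedules with at most $S$ constant pieces, the minimax regret is
$$\max_{1\le r\le T/S}\Phi(r)\sqrt{rST}$$
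up to a factor $O(\log^{9/2}M)$. The upper bound is attained by a deterministic algorithm that is exactly feasible in every slot. It knows the network, $T$ and $S$, and its message size is unrestricted. The lower bound also holds for randomized algorithms that violate the coupling constraints, if their power imbalance is added to the regret. For long horizons, the result gives, up to logarithmic factors, the number of inner iterations a network needs to match a central controller.

**Index Terms**—Networked microgrids, distributed optimization, online learning, tracking regret, network flows, minimax lower bounds.

## NOMENCLATURE

| Symbol | Description |
|---|---|
| $\mathcal M$, $M$ | Set and number of microgrids |
| $\mathcal E$ | Set of power lines |
| $d(i,k)$, $D$ | Hop distance and diameter of the communication graph |
| $T$, $S$ | Number of slots; number of constant pieces of the comparator |
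| $p_i$, $P_e$ | Net export of microgrid $i$; flow on line $e$ |
| $w_i(t)$, $f_{i,t}$ | Uncertain local generation; cost of microgrid $i$ in slot $t$ |
| $\mathcal K$, $\mathcal X$ | Feasible dispatches; feasible flows |
| $\Phi(r)$, $\Lambda$ | Flexibility at range $r$; its weighted maximum (5) |

## I. INTRODUCTION

Interconnected microgrids can share renewable generation, but their schedules are coupled by the network and their future costs are hard to forecast. Ma, Wang, Gupta and Chen [1] proposed to run a single iteration of the alternating direction method of multipliers (ADMM) in each slot, following [2]. They bounded the tracking regret and the cumulative constraint violation of this scheme.

Their proposal raises three questions. How much is necessarily lost by removing the inner loop? Which property of the network determines the loss? Does the loss grow if power must balance in every slot, and not only on average?

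The diameter of the network gives one answer. If all data are broadcast, every microgrid can imitate a central controller that is $D$ slots late, which multiplies the regret bound by about $\sqrt D$. This can be far from optimal. A transfer between neighbors needs little coordination, and the network may be unable to carry much power over long distances.

This paper answers the three questions for convex Lipschitz costs on every network described by power balance, line limits and injection limits. Up to a factor polylogarithmic in $M$, the minimax tracking regret is $\max_{r\le T/S}\Phi(r)\sqrt{rST}$ (Theorems 3.5 and 3.6). Thus the delay of $r$ hops is paid only on the power that can be moved over $r$ hops. Exact feasibility costs no more than the same logarithmic factor. No assumption is made on topology, degrees, spectral gap, strong convexity or strict feasibility.

The algorithm needs the network data, $T$ and $S$, and it relays up to $M$ numbers per message. It covers the voltage limits of [1] only when the line and injection limits imply them. The logarithmic factor is not optimized, so the result is a scaling law and not a sharp numerical guarantee for small feeders.

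Later work on coupled constraints [3]–[5] bounds regret together with a nonzero cumulative violation. The method of [6] keeps all iterates feasible, but treats a fixed problem. When agents learn a common decision, nearly optimal bounds in terms of the spectral gap are known [7], with lower bounds on particular graphs. Prediction under a fixed delay is treated in [8]. The algorithm of [9] adapts to partitions of a graph when one agent acts per round, and [10] proves locality guarantees using predictions and strong convexity. To our knowledge, none of these works determines the optimal regret of a given capacitated network.

The proofs use several known tools: cycle arguments for convex network flows [11], [12], random partitions [13], [14] with the functions of Rao [15], shifted entropy [16], interleaved learners [8], and shifted grids [17]. The main new steps are to regularize the slacks of minimum cuts, and to show that freezing a cut costs only in proportion to the power that can be redispatched across it.

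Section II states the problem. Section III gives the algorithm and both bounds. Section IV evaluates them in several cases, and Section V concludes. Proofs are in the appendices.

## II. PROBLEM FORMULATION

There are $M\ge2$ microgrids, with at most one line between any two. Each line has an arbitrary orientation. A dispatch $p\in\mathbb R^M$ is *feasible* if there are line flows $P$ such that
$$p_i=\sum_{k:(i,k)\in\mathcal E}P_{ik}-\sum_{k:(k,i)\in\mathcal E}P_{ki},\qquad i\in\mathcal M,\tag{1}$$
$$\underline p_i\le p_i\le\overline p_i\quad(i\in\mathcal M),\qquad \underline P_e\le P_e\le\overline P_e\quad(e\in\mathcal E).\tag{2}$$
The limits are any finite numbers for which the feasible set $\mathcal K$ is nonempty. Upper and lower limits may coincide, so buses with fixed load are allowed. We write $p(A)=\sum_{i\in A}p_i$. Every feasible $p$ has $p(\mathcal M)=0$.

On a radial network, (1) is the real-power part of the linearized DistFlow model, and $p$ determines the flows. On a meshed network it is the transport model, which omits Kirchhoff's voltage law. Only the exports $p_i$ are actuated.

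The costs $f_{i,t}:\mathbb R\to\mathbb R$ are arbitrary convex 1-Lipschitz functions, and $f_t(p)=\sum_if_{i,t}(p_i)$. Another Lipschitz constant scales all bounds. The transaction costs of [1] have this form. So do its turbine costs, extended linearly outside their range, and a turbine or flexible load may be given a node of its own.

The communication graph is any connected graph on $\mathcal M$. In slot $t$, microgrid $i$ chooses $p_i(t)\in[\underline p_i,\overline p_i]$, observes $f_{i,t}$, and sends one message to each neighbor. Accordingly, a *one-round algorithm* is one in which
$$p_i(t)\text{ depends on }f_{k,s}\text{ only if }s\le t-\max\{1,d(i,k)\}.\tag{3}$$
The network, $T$, $S$ and any random bits are common knowledge.

For $1\le S\le T$, the tracking regret in the sense of [18] is
$$R(T,S)=\sum_{t=1}^Tf_t(p(t))-\min_u\sum_{t=1}^Tf_t(u(t)),$$
where $u(1),\dots,u(T)\in\mathcal K$ has at most $S$ constant pieces. The case $S=1$ is static regret.

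For an integer $r\ge1$, the *flexibility at range $r$* is
$$\Phi(r)=\max\Big\{\tfrac12\|p-p'\|_1:\ p,p'\in\mathcal K,\ \ d(i,k)\ge r\text{ whenever }p_i>p_i'\text{ and }p_k<p_k'\Big\}.\tag{4}$$
It is nonincreasing and vanishes for $r>D$. The number $2\Phi(1)$ is the $\ell_1$ diameter of $\mathcal K$. Put
$$\Lambda=\max_{1\le r\le T/S}\sqrt r\,\Phi(r).\tag{5}$$

## III. ONLINE DISTRIBUTED ALGORITHM AND ITS OPTIMALITY

Give each microgrid two vertices, a *terminal* and a *bus*. A device arc from the terminal to the bus carries $p_i$, and the lines join the buses. A flow $x$ lists the values on all $m=M+|\mathcal E|$ arcs. Let $\mathcal X$ be the set of flows satisfying (1)–(2), and let $p(x)$ be the device part of $x$. Conservation is imposed at the buses only.

If all terminals are identified with one ground vertex, flows become circulations. By the conformal decomposition theorem [11], any $x,z\in\mathcal X$ satisfy
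$$x-z=\sum_\nu\mu_\nu\gamma_\nu,\qquad\mu_\nu>0,\tag{6}$$
where each $\gamma_\nu$ is the signed incidence vector of a simple cycle whose nonzero entries agree in sign with $x-z$. We use two consequences.

* Reducing any of the weights $\mu_\nu$ gives a flow that lies between $z$ and $x$ on every arc, and hence in $\mathcal X$.
* A simple cycle visits the ground at most once. So $p(\gamma_\nu)$ is either zero, or has one entry $+1$, one entry $-1$, and no other nonzero entry.

### A. Cuts

The *width* of $A\subseteq\mathcal M$ is $\omega(A)=\max_{p,p'\in\mathcal K}\big(p(A)-p'(A)\big)$.

**Lemma 3.1:** For each $A\subseteq\mathcal M$, the vertices can be labeled 0 or 1, with exactly the terminals of $A$ among the terminals labeled 1, so that the following holds. Let $\partial A$ be the set of arcs whose ends have different labels. For each $e\in\partial A$, one of its two limits, denoted $b_{A,e}$, can be chosen so that
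$$\sum_{e\in\partial A}|x_e-b_{A,e}|\le\omega(A)\qquad\text{for all }x\in\mathcal X.\tag{7}$$

See Appendix A. We fix one such cut for each $A$. A set *separates* two microgrids if it contains exactly one of them. Let $L$ be the least nonnegative integer with $2^L\ge\min\{D,T/S\}$.

**Lemma 3.2:** There are families $\mathcal A_0,\dots,\mathcal A_{L+1}$ of subsets of $\mathcal M$ such that every pair with $d(i,k)>2^{j-1}$ is separated by a member of $\mathcal A_j$, and
$$W_j:=\sum_{A\in\mathcal A_j}\omega(A)\le\Gamma\,2^{-j/2},\qquad\Gamma=O(\Lambda\log^{3/2}M).\tag{8}$$
If $2^L\ge D$, then $\mathcal A_{L+1}$ is empty.

See Appendix B. The cuts $\partial A$ with $A\in\mathcal A_j$ are said to have *level $j$*.

### B. Updates with Frozen Cuts

For $e\in\partial A$, put $y_{A,e}(x)=|x_e-b_{A,e}|+\omega(A)/m$. This function is affine on $\mathcal X$. With $\ell=\ln(1+m)$, choose the step sizes
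$$\eta_j=\theta\,2^{-j/2},\qquad\theta=\sqrt{(L+1)\ell S/T}.$$
Let $\mathrm{kl}(a,b)=a\ln(a/b)-a+b$, and define the Bregman divergence
$$B(x,z)=\sum_{j=0}^L\frac1{\eta_j}\sum_{A\in\mathcal A_j}\ \sum_{e\in\partial A}\mathrm{kl}\big(y_{A,e}(x),y_{A,e}(z)\big).$$
Sets of width zero are omitted from this sum, since their cut flows are constant.

Any two values of $y_{A,e}$ differ by a factor of at most $1+m$. The inequality $\mathrm{kl}(a,b)\le|a-b|\,|\ln(a/b)|$ and (7) therefore give
$$0\le B(x,z)\le\bar B:=2\ell\sum_{j=0}^LW_j/\eta_j.\tag{9}$$

For $-1\le j\le L+1$, let $\mathcal X_j(z)$ consist of the flows in $\mathcal X$ that agree with $z$ on all cuts of level greater than $j$. For $G\in\mathbb R^M$, define
$$V_j(z,G)=\min_{x\in\mathcal X_j(z)}\ \langle G,p(x)\rangle+B(x,z).\tag{10}$$
This is a network flow problem with separable convex costs. Let $\Pi_j(z,G)$ be its minimizer of least Euclidean norm.

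**Lemma 3.3:** Let $z\in\mathcal X$.

(a) If $0\le j\le L+1$ and $x\in\mathcal X_j(z)$, there is $x'\in\mathcal X_{j-1}(z)$ with $B(x',z)\le B(x,z)$ and
$$\|p(x')-p(x)\|_1\le2\sum_{A\in\mathcal A_j}\sum_{e\in\partial A}|x_e-z_e|\le4W_j.$$

(b) If $0\le j\le L$, then
$$V_{j-1}(z,G)\le V_j(z,G)+8\eta_jW_j\|G\|_\infty^2.\tag{11}$$

See Appendix C. The loss in (11) involves only level $j$, however much flexibility there is at shorter range.

### C. The Online Algorithm

An update $\Pi_j$ needs data from up to $2^j$ hops away. To leave time for these data to arrive, several copies of one learner take turns.

Let $J$ be the odd number in $\{L+2,L+3\}$. For copy $c\in\{0,\dots,J-1\}$ and $0\le j\le L$, the *level-$j$ blocks* are the integer intervals
$$\big(c2^L+kJ2^j,\ \ c2^L+(k+1)J2^j\big],\qquad k\in\mathbb Z.$$
A copy *pauses* during the first $2^j$ slots of each of its level-$j$ blocks.

Since $J$ is odd, $c2^{L-j}$ runs through all residues modulo $J$. Every multiple of $2^j$ is thus the left endpoint of a level-$j$ block of exactly one copy. In any slot, each level pauses exactly one copy. As $J>L+1$, some copy is not paused, and the first such copy *owns* the slot.

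After slot $t$, microgrid $i$ picks a subgradient $g_i(t)\in\partial f_{i,t}(p_i(t))$ and floods it through the communication graph. For a block $I$ of a copy, let $G_I$ be the sum of $g(t)$ over the slots of $I\cap[1,T]$ that this copy owns.

Fix $x^0\in\mathcal X$. Each copy assigns a flow $z_I$ to its blocks, and the owner's flow is played:

1. The level-$L$ block containing slot 1 has $z_I=x^0$. If $I'$ follows $I$ at level $L$, then $z_{I'}=\Pi_L(z_I,G_I)$.
2. If a block $I$ of level $j\ge1$ has halves $I_1,I_2$, then $z_{I_1}=z_I$ and $z_{I_2}=\Pi_{j-1}(z_I,G_{I_1})$.
3. In slot $t$, the dispatch is $p(t)=p(z_I)$, where $I$ is the owner's level-0 block containing $t$.

**Lemma 3.4:** These rules define a deterministic one-round algorithm, and $p(t)\in\mathcal K$ for all $t$.

See Appendix D.

### D. The Minimax Regret

**Theorem 3.5:** There is an absolute constant $C$ with the following property. For every network (1)–(2), every connected communication graph, all $1\le S\le T$, and all convex 1-Lipschitz costs, the algorithm above is feasible in every slot and satisfies
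$$R(T,S)\le C(\ln M)^{9/2}\,\Lambda\sqrt{ST}.$$

**Theorem 3.6:** In the same setting, consider any one-round algorithm. It may be randomized, and its dispatch need not lie in $\mathcal K$. There is a fixed sequence of costs of the form $f_{i,t}(p_i)=|p_i-w_i(t)|$ for which
$$\mathbb E\Big[R(T,S)+\sum_{t=1}^T\Big|\sum_{i}p_i(t)\Big|\Big]\ge\frac14\,\Lambda\sqrt{ST}.$$

The proofs are in Appendices E and F. The imbalance term vanishes for feasible algorithms, so the two theorems determine the minimax regret up to $O(\log^{9/2}M)$. The hard costs are transaction costs of the type used in [1], with constant prices. Uncertain local generation alone forces the lower bound.

*Remark 3.7:* Theorem 3.5 also covers drifting comparators $u(t+1)=(1-\tau_t)u(t)+\tau_tv(t)$, where $u(1),v(t)\in\mathcal K$, $\tau_t\in[0,1]$ and $1+\sum_t\tau_t\le S$. Such a sequence is the mean of a random schedule that jumps to $v(t)$ with probability $\tau_t$. The bound (15) on the linearized regret is affine in the number of pieces, so it can be averaged.

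## IV. CASE STUDIES

The results of this section are analytical. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log M$.

*Number of inner iterations.* Let $T/S\ge D$ and $\Phi(1)>0$. Allowing $k$ message rounds per slot replaces $d$ by $\lceil d/k\rceil$, which is the hop distance of the $k$th power of the graph. Then $\Lambda$ is replaced by $\max_r\sqrt{\lceil r/k\rceil}\,\Phi(r)$, and the minimax regret is
$$\tilde\Theta\Big(\big(\Phi(1)+\Lambda/\sqrt k\big)\sqrt{ST}\Big).$$
A central controller corresponds to $k=D$ and has regret $\tilde\Theta(\Phi(1)\sqrt{ST})$. Up to logarithmic factors, the number of rounds per slot that is necessary and sufficient to match it is
$$k^*=\max_r\ r\,\Phi(r)^2/\Phi(1)^2.$$
In this sense, the inner loop can be removed exactly when flexibility decays at least as fast as $r^{-1/2}$.

*Arbitrary topology.* Suppose every line is also a communication link, and let $U=\sum_e(\overline P_e-\underline P_e)$. For a pair in (4), each cycle of (6) through the ground contains at least $r$ lines. Hence $r\Phi(r)\le U$, and
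$$R(T,S)=\tilde O\big(\sqrt{\Phi(1)\,U\,ST}\big).$$
With bounded limits and $O(M)$ lines, the regret per microgrid is $\tilde O(\sqrt{ST})$, whatever the diameter.

*A uniform feeder.* Take a path of $M\ge4$ microgrids that communicate along the lines, with $|p_i|\le1$ and $|P_e|\le c$, where $c\ge1$. Then $\Phi(r)\le\min\{M,2cM/r\}$.

For the reverse bound, let $r=\lfloor\min\{c,M/4,T/S\}\rfloor$. Repeat a pattern of $r$ unit exporters, $r$ idle nodes, $r$ unit importers and $r$ idle nodes, and leave any remaining nodes idle. This dispatch and its negative give $\Phi(r)\ge M/4$. The minimax regret is therefore
$$\tilde\Theta\Big(M\sqrt{\min\{c,M,T/S\}\;ST}\Big).$$
For long horizons and $c\le M$, about $c$ inner iterations are needed. The line rating sets this number, and the length of the feeder does not. For bounded $c$, the regret is smaller than the diameter bound by a factor $\tilde\Theta(\sqrt M)$.

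*A feeder with decreasing device sizes.* On the same path, let the line limits never bind, and let $|p_i|\le i^{-a}$ for a fixed $a>1$. At most one of the two groups in (4) meets $\{1,\dots,r\}$, so $\Phi(r)=O(r^{1-a})$. Exchanges between node 1 and the nodes beyond $r$ attain this order for $r\le M/2$. For $T/S\ge M$, the minimax regret is
$$\tilde\Theta\big(M^{\max\{0,\,3/2-a\}}\sqrt{ST}\big).$$
One round per slot matches a central controller, up to logarithmic factors, if and only if $a\ge3/2$.

## V. CONCLUSION

For networks with power balance, line limits and injection limits, the profile $\Phi$ determines the minimax tracking regret under local communication, up to logarithmic factors. This regret can be achieved without any constraint violation.

The lower bound uses only $p(\mathcal M)=0$, so it remains valid when voltage limits are included in $\mathcal K$. The upper bound relies on (6), and we have not proved it for binding voltage limits or for Kirchhoff's voltage law. Those cases, short messages, and adaptation to an unknown $S$ are left open.

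## APPENDIX A
## PROOF OF LEMMA 3.1

This is the max-flow min-cut argument. Let $x^A\in\mathcal X$ maximize $p(A)$, and write $p^A=p(x^A)$. Give label 1 to the terminals of $A$. Also give label 1 to every bus reachable from them along arcs that have residual capacity under $x^A$ in the direction of travel. All other vertices get label 0.

No terminal outside $A$ is reachable, since augmenting along such a path would increase $p(A)$. Hence $x^A$ saturates every arc of $\partial A$ in the direction from label 1 to label 0. Put $b_{A,e}=x^A_e$.

For any $x\in\mathcal X$, conservation at the buses shows that the net flow across the cut is $p(x)(A)$. The left side of (7) thus equals $p^A(A)-p(x)(A)\le\omega(A)$. ∎

## APPENDIX B
## PROOF OF LEMMA 3.2

For $\phi\in[0,1]^M$, put $\omega(\phi)=\max_{p,p'\in\mathcal K}\langle\phi,p-p'\rangle$.

*Step 1: level sets.* We first show that
$$\omega(\phi)=\int_0^1\omega(\{i:\phi_i>a\})\,da.\tag{12}$$
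This is Edmonds' greedy property [19]. Let $p$ maximize $\langle\phi,\cdot\rangle$ on $\mathcal K$. Suppose it did not maximize the total export of some level set. Then (6) would give a feasible cycle that raises an export inside the set and lowers one outside it. This would increase $\langle\phi,p\rangle$, a contradiction. Likewise, a minimizer minimizes the export of every level set. Integrating over $a$ gives (12).

*Step 2: Lipschitz functions.* Suppose $1\le\rho\le2T/S$ and $|\phi_i-\phi_k|\le d(i,k)/\rho$ for all $i,k$. We claim that
$$\omega(\phi)\le60\,\Lambda/\sqrt\rho.\tag{13}$$

Put $\psi=\rho\phi$, which is 1-Lipschitz. Given $p,p'\in\mathcal K$, apply (6) to corresponding flows and consider the cycles through the ground. Cycle $\nu$ raises some export $i_\nu$ and lowers some export $k_\nu$. With $\Delta_\nu=\psi_{i_\nu}-\psi_{k_\nu}\le\rho$,
$$\langle\psi,p-p'\rangle=\sum_\nu\mu_\nu\Delta_\nu,\qquad\sum_\nu\mu_\nu=\tfrac12\|p-p'\|_1\le\Phi(1).$$

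Fix $h\in\{1,2,4,\dots\}$, and consider the cycles with $2h<\Delta_\nu\le4h$. Draw $a$ uniformly from $[0,6h)$. Select such a cycle if, modulo $6h$,
$$\psi_{k_\nu}-a\in[0,2h)\quad\text{and}\quad\psi_{i_\nu}-a\in[3h,5h).$$
Each is selected with probability $(2h-|\Delta_\nu-3h|)/(6h)\ge1/6$.

Adding only the selected cycles to $p'$ gives a feasible dispatch. Every raised node and every lowered node differ in $\psi$ by at least $h$, so they are at least $h$ hops apart. The selected weight is therefore at most $\Phi(h)$, and the whole class has weight at most $6\Phi(h)$.

The class is empty unless $h<\rho/2\le T/S$, and in that range $\Phi(h)\le\Lambda/\sqrt h$. Summing over powers of two,
$$\langle\psi,p-p'\rangle\le2\Phi(1)+\sum_{h<\rho/2}24h\,\Phi(h)\le2\Lambda+24(1+\sqrt2)\Lambda\sqrt\rho\le60\Lambda\sqrt\rho.$$
Dividing by $\rho$ proves (13).

*Step 3: random separators.* We use the padded partition theorem [13], [14]. There is $\beta=O(\log M)$, with $\beta\ge1$, such that for every $M$-point metric and every $\delta>0$ there is a random partition with two properties. All parts have diameter at most $\delta$. For each point, the ball of radius $\delta/\beta$ around it lies in its part with probability at least $1/2$.

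Fix $j\le L+1$. Take $\delta=2^{j-1}$ and $\rho=\max\{1,\delta/\beta\}$, so that $\rho\le2^L\le2T/S$. Give each part $Y$ an independent fair bit $\xi_Y\in\{0,1\}$. Following [15], set
$$\phi_i=\xi_Y\min\{1,\ d(i,\mathcal M\setminus Y)/\rho\},\qquad i\in Y,$$
with $d(i,\emptyset)=\infty$. This function is $1/\rho$-Lipschitz within a part. For $i,k$ in different parts, both values lie in $[0,d(i,k)/\rho]$, so it is $1/\rho$-Lipschitz everywhere.

Let $A=\{i:\phi_i>a\}$, with $a$ uniform on $[0,1)$. By (12) and (13),
$$\mathbb E\,\omega(A)\le60\Lambda\sqrt{2\beta}\;2^{-j/2}.$$
If $d(i,k)>\delta$, then $i$ and $k$ lie in different parts. With probability at least $1/8$, the ball around $i$ lies in its part, the bit of that part is 1, and the bit of the part of $k$ is 0. Then $\phi_i=1$ and $\phi_k=0$, so $A$ separates the pair.

Draw $n=\lceil16\ln M\rceil$ such sets independently. Some required pair is left unseparated with probability at most $\binom M2e^{-n/8}<1/2$. By Markov's inequality, the total width exceeds $\Gamma2^{-j/2}$ with probability at most $1/2$, where
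$$\Gamma=120\,n\sqrt{2\beta}\,\Lambda.$$
A suitable family therefore exists. If $2^L\ge D$, no pair needs separating at level $L+1$. ∎

## APPENDIX C
## PROOF OF LEMMA 3.3

(a) Decompose $x-z$ as in (6). No cycle uses a cut of level greater than $j$. Delete the cycles that use a cut of level $j$, and let $x'$ be $z$ plus the remaining weighted cycles. Then $x'\in\mathcal X_{j-1}(z)$.

The function $B(\cdot,z)$ is a sum of convex functions of single arc flows, each minimized at $z_e$. Since $x'$ lies between $z$ and $x$ on every arc, $B(x',z)\le B(x,z)$.

By sign agreement, the cycles through arc $e$ have total weight $|x_e-z_e|$. Also $\|p(\gamma_\nu)\|_1\le2$. These facts give the first displayed inequality. The second follows by applying (7) to $x$ and to $z$.

(b) Let $x=\Pi_j(z,G)$. Take $A\in\mathcal A_j$ and $e\in\partial A$ with $x_e\ne z_e$, and let $\gamma$ be a cycle of (6) through $e$. A small step from $x$ in direction $-\gamma$ stays in $\mathcal X_j(z)$. Optimality of $x$ gives
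$$\langle\nabla_xB(x,z),\gamma\rangle\le-\langle G,p(\gamma)\rangle\le2\|G\|_\infty.$$
By sign agreement, every term of $B$ contributes nonnegatively to the left side. Keeping only the term $(j,A,e)$,
$$\Big|\ln\frac{y_{A,e}(x)}{y_{A,e}(z)}\Big|\le2\eta_j\|G\|_\infty.$$
For positive numbers, $|a-b|\le\frac{a+b}2|\ln(a/b)|$. By (7), $\sum_{e\in\partial A}y_{A,e}\le2\omega(A)$ on $\mathcal X$. Hence
$$\sum_{e\in\partial A}|x_e-z_e|\le4\eta_j\,\omega(A)\|G\|_\infty.$$
Part (a) now gives $x'\in\mathcal X_{j-1}(z)$ with $B(x',z)\le B(x,z)$ and $\|p(x')-p(x)\|_1\le8\eta_jW_j\|G\|_\infty$. Evaluating (10) at $x'$ proves (11). ∎

## APPENDIX D
## PROOF OF LEMMA 3.4

Every $z_I$ lies in $\mathcal X$, which gives feasibility. It remains to show that microgrid $i$ can compute $p_i(t)$ in time.

Call two vertices equivalent if they have the same label in every cut of level greater than $j$. The classes are the *$j$-cells*. They have three properties.

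* The arcs frozen in $\mathcal X_j(z)$ are exactly those joining different $j$-cells.
* Microgrids whose terminals share a $j$-cell are at most $2^j$ hops apart, because $\mathcal A_{j+1}$ does not separate them.
* The cells become finer as $j$ decreases.

By the first property, problem (10) splits into one problem per cell, and so does the least-norm rule. The problem of a cell needs $z$ only on the arcs touching that cell. It needs $G_k$ only for terminals $k$ in the cell.

The flow played in slot $t$ is obtained from $x^0$ by a chain of updates
$$\Pi_{j_1}(\cdot,G_{I_1}),\ \Pi_{j_2}(\cdot,G_{I_2}),\ \dots,\qquad j_1\ge j_2\ge\cdots,$$
where $I_\nu$ is a level-$j_\nu$ block of the owner that ends before $t$. The owner pauses for $2^{j_\nu}$ slots after $I_\nu$, so $t>\max I_\nu+2^{j_\nu}$. By the second property, $i$ has received the entries of $G_{I_\nu}$ for all terminals in the $j_\nu$-cell of its own terminal.

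By induction along the chain and the third property, $i$ can compute each successive flow on all arcs touching its current cell. Its own device arc is always among them. ∎

## APPENDIX E
## PROOF OF THEOREM 3.5

For $z^+=\Pi_j(z,G)$ and $u\in\mathcal X_j(z)=\mathcal X_j(z^+)$, first-order optimality gives the three-point inequality
$$V_j(z,G)+B(u,z^+)\le\langle G,p(u)\rangle+B(u,z).\tag{14}$$
Adding $\langle G',p(u)\rangle$ to both sides and minimizing over $u$ yields
$$V_j(z,G)+V_j(z^+,G')\le V_j(z,G+G').\tag{14a}$$

*Step 1: one block.* Fix a copy. For a level-$j$ block $I$, let $n_I$ count the slots of $I\cap[1,T]$ owned by the copy. Let $C_I$ be the sum of $\langle g(t),p(t)\rangle$ over those slots. Since $\|g(t)\|_\infty\le1$,
$$\|G_I\|_\infty^2\le n_I^2\le J2^jn_I.$$
Put $\varepsilon_j=8J\sum_{k=0}^j2^k\eta_kW_k$. We prove by induction that
$$C_I\le V_j(z_I,G_I)+\varepsilon_jn_I.$$

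A $(-1)$-cell contains at most one terminal, whose export equals the net flow out of the cell. Freezing all cuts therefore fixes $p$. For a level-0 block this gives $C_I=V_{-1}(z_I,G_I)$, and (11) proves the claim.

For $j\ge1$, the induction hypothesis on the two halves and (14a) give $C_I\le V_{j-1}(z_I,G_I)+\varepsilon_{j-1}n_I$. Again (11) proves the claim.

Applying (11) at levels $j+1,\dots,L$ as well, every block satisfies
$$C_I\le V_L(z_I,G_I)+\varepsilon_Ln_I.$$

*Step 2: one piece of the comparator.* Let the comparator equal $u\in\mathcal K$ on an interval of slots. By Lemma 3.3(a) at level $L+1$, there is $u'\in\mathcal X_L(x^0)$ with $\|p(u')-u\|_1\le4W_{L+1}$. All flows $z_I$ also lie in $\mathcal X_L(x^0)$.

For each copy, take its maximal blocks contained in the interval. They consist of one consecutive run of level-$L$ blocks and at most two blocks of each lower level. At most $2J$ slots are left uncovered.

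Apply (14) at level $L$, with comparator $u'$, to each block. The divergences telescope along the run and contribute at most $\bar B$. Each other block contributes at most $\bar B$, and each uncovered slot contributes at most $2\Phi(1)$. If the copy owns $n$ slots of the interval, its linearized regret against $u$ is at most
$$(2L+1)\bar B+4J\Phi(1)+(\varepsilon_L+4W_{L+1})\,n.$$

*Step 3: summation.* For a comparator with $S'$ pieces, summing over copies and pieces gives
$$\sum_{t=1}^T\langle g(t),p(t)-u(t)\rangle\le S'J\big[(2L+1)\bar B+4J\Phi(1)\big]+(\varepsilon_L+4W_{L+1})T.\tag{15}$$
By convexity, the left side bounds the regret against that comparator.

From (8) and (9),
$$\bar B\le2\ell(L+1)\Gamma/\theta,\qquad\varepsilon_L\le8J(L+1)\Gamma\theta.$$
Either $W_{L+1}=0$ or $2^L\ge T/S$. In both cases $W_{L+1}T\le\Gamma\sqrt{ST}$. Also $S\Phi(1)\le\Lambda\sqrt{ST}$. Taking $S'\le S$ and substituting $\theta$,
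$$R(T,S)\le\Big[12J(L+1)^{3/2}\sqrt\ell\,\Gamma+4\Gamma+4J^2\Lambda\Big]\sqrt{ST}.$$
Since $D<M$ and $m\le M^2$, each of $J$, $L+1$ and $\ell$ is $O(\log M)$. With $\Gamma=O(\Lambda\log^{3/2}M)$, the theorem follows. ∎

## APPENDIX F
## PROOF OF THEOREM 3.6

We use repeated random signs, as in lower bounds for delayed prediction [8]. The kinks of the costs prevent intermediate microgrids from profiting by absorbing the exchange.

Choose $r\le T/S$ attaining (5), and $p,p'$ attaining $\Phi(r)$. Let $A^+$, $A^-$ and $Z$ be the sets on which $p-p'$ is positive, negative and zero. Put $\bar u=(p+p')/2$.

Divide time into periods of $r$ slots. Let $\sigma_t$ be a fair sign that is constant within each period and independent across periods. Let $\sigma'_t$ be a further independent fair sign in every slot. Define the local generation as follows.

* For $i\in A^+$, set $w_i(t)=\underline p_i$ if $\sigma_t=1$, and $w_i(t)=\overline p_i$ otherwise.
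* For $i\in A^-$, do the same with $\sigma'_t$.
* For $i\in Z$, set $w_i(t)=\bar u_i$.

Up to a term that cancels in the regret, a dispatch $\bar u+v$ within the local limits costs
$$F_t(v)=\sigma_t\,v(A^+)+\sigma'_t\,v(A^-)+\sum_{i\in Z}|v_i|.$$

*The algorithm.* Let $v=p(t)-\bar u$. Since $\bar u(\mathcal M)=0$, the imbalance is $|v(\mathcal M)|$. Substituting $v(A^+)=v(\mathcal M)-v(A^-)-v(Z)$ gives
$$F_t(v)+|v(\mathcal M)|\ge(\sigma'_t-\sigma_t)\,v(A^-).$$
The sign $\sigma_t$ appears only in the costs of $A^+$ during the current period. The set $A^-$ is at least $r$ hops from $A^+$. By (3), the bounded variable $v(A^-)$ is independent of both $\sigma_t$ and $\sigma'_t$. The expected cost plus imbalance of the algorithm is therefore nonnegative in every slot.

*The comparator.* Let $n=\lfloor T/(Sr)\rfloor\ge T/(2Sr)$. Group the first $Sn$ periods into $S$ epochs of $n$ periods. The dispatches $p$ and $p'$ have $v(A^+)=\pm\Phi(r)/2$, and $v=0$ on $Z$. In each epoch, choose the one whose sign opposes the sum of $\sigma_t$ over that epoch. Keep the last choice in any remaining slots.

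The terms containing $\sigma'_t$ have mean zero, and so do the remaining slots. By Khintchine's inequality [20], a sum of $n$ independent fair signs has expected absolute value at least $\sqrt{n/2}$. The expected cost of the comparator is thus at most
$$-S\,r\,\frac{\Phi(r)}2\sqrt{\frac n2}\le-\frac14\Phi(r)\sqrt{rST}=-\frac14\Lambda\sqrt{ST}.$$
The claimed bound holds on average over the signs, and hence for some fixed choice of them. ∎
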